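# Randomly stopped Fast Incremental EM: sharp rates for nonincreasing stopping laws, and for all laws within a bounded number of passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Gach and Moulines bounded the mean squared error of Fast Incremental EM (FIEM), run on $n$ examples and stopped at an independent random time $K<N$. Their bounds are of order $n^{2/3}/N$ and $n^{1/3}/N^{2/3}$ for a uniform $K$, and $n^{2/3}\max_kp_k$ for a general law $p$. We study how far these bounds can be improved under the same regularity assumptions. Our lower bounds cover all deterministic step sizes in $[0,1]$, for an explicit range of the regularity constants.

For nonincreasing laws and any horizon, the optimal worst-case error is of order $\max_k\min(k+1,n)^{2/3}p_k$, and one horizon-free sequence of step sizes attains it. Uniform stopping therefore needs $\Theta(\min\{n^{2/3}\varepsilon^{-1},\varepsilon^{-3}\})$ iterations after initialization, and the known bound $\sqrt n\,\varepsilon^{-3/2}$ is sharp only when $\varepsilon\asymp n^{-1/3}$. For arbitrary laws and $N=O(n)$, we give the order of the optimal error, and step sizes that attain it, in terms of the gaps between the quantiles of $K$. Optimizing the weight of the control variate changes none of these orders.

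**Keywords:** Incremental EM; finite-sum optimization; random stopping; lower bounds; Hardy inequality.

## 1 Introduction

When the Expectation Maximization (EM) algorithm is applied to $n$ independent examples, each iteration computes $n$ conditional expectations. Incremental versions compute only a few. FIEM, due to Karimi et al. (2019), computes two, and corrects them with the control variate of SAGA (Defazio et al., 2014). Since the objective is not convex, its guarantees concern a stationarity measure at a random time $K\in\{0,\dots,N-1\}$ drawn independently of the run, as in Ghadimi and Lan (2013).

Karimi et al. (2019) obtained the rate $n^{2/3}/N$, which Reddi et al. (2016) had proved for SAGA. Fort, Gach and Moulines (2021), hereafter FGM, made three further contributions. (Statement numbers refer to the version of their work whose Section 3 is entitled *Error rates for a randomly stopped FIEM*.)

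- Their Proposition 5 improves the constant in the rate $n^{2/3}/N$.
- Their Proposition 6 gives the rate $n^{1/3}/N^{2/3}$, which is better when $N<n$.
- Their Proposition 7 gives $n^{2/3}\max_kp_k$ for a general law. A non-uniform analogue of Proposition 6 is left to be done.

Oracle lower bounds do not decide whether these results are sharp. They scale as $\sqrt n$ (Fang et al., 2018; Zhou and Gu, 2019; Peng et al., 2026), a dependence reached in the EM setting by a different algorithm, SPIDER-EM (Fort et al., 2020). They also ignore the stopping law.

Our first goal is to enlarge the set of usable step sizes. Section 3.1 gives a stability condition of Muckenhoupt type, and bounds the error from above and below by a concentration function of the stopping time.

Our second goal is to optimize over the step sizes. Section 3.2 treats the uniform law, for every horizon. The optimal error is of order $\min(N,n)^{2/3}/N$. The same analysis covers nonincreasing laws. Section 3.3 treats arbitrary laws. Its upper bound does not involve $n$ and provides the missing analogue of Proposition 6. It is optimal when $N=O(n)$, which includes the range where Proposition 6 improves on Proposition 5. Section 3.4 considers the weight of the control variate, and Section 4 contains the proofs.

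Several ingredients come from earlier work. The descent argument is that of FGM, and the weighted Hardy inequality is the discrete form of a theorem of Muckenhoupt (1972). The closest lower bounds are those of Drori and Shamir (2020) for stochastic gradient descent. From them we take the idea of penalizing small steps by a slow direction and large steps by a noisy one, and the observation that a fixed iterate may have no guarantee. In FIEM the noise cannot be prescribed: it is generated by the motion of the iterates. During the first pass, its variance grows with the squared distance travelled, as in the classical condition of Gladyshev (1965).

**Notations.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $\dot V$ is the gradient of $V$. The letter $c$ denotes a positive universal constant that may change from line to line. We write $N$ for the horizon $K_{\max}$ of FGM, and $\gamma_k$ for their $\gamma_{k+1}$.

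## 2 FIEM and its worst-case error

### 2.1 The model

The objective function is
$$F(\theta)\stackrel{\rm def}{=}\mathsf R(\theta)-\frac1n\sum_{i=1}^n\log\int\exp\langle s_i(z),\phi(\theta)\rangle\,\mu_i(\mathrm dz),$$
where $s_i$ and $\phi$ take values in $\mathbb R^q$. Let $\bar s_i(\theta)$ be the mean of $s_i$ under the probability measure proportional to $\exp\langle s_i,\phi(\theta)\rangle\,\mu_i$. For $s\in\mathbb R^q$, let $\mathsf T(s)$ be the minimizer of $\mathsf R-\langle s,\phi\rangle$, assumed to exist and to be unique. Set
$$g_i\stackrel{\rm def}{=}\bar s_i\circ\mathsf T,\qquad h(s)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^ng_i(s)-s,\qquad V\stackrel{\rm def}{=}F\circ\mathsf T .$$
We take $n\ge2$ and a deterministic initial point $\widehat S^0$. The first three items below are the regularity properties used by FGM.

**H1.**
1. $V$ is continuously differentiable and $\dot V(s)=-B(s)h(s)$, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.
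2. Each $g_i$ is $L_i$-Lipschitz, and $n^{-1}\sum_iL_i^2\le L^2$.
3. $\dot V$ is $L_{\dot V}$-Lipschitz.
4. $\Delta\stackrel{\rm def}{=}V(\widehat S^0)-\inf V$ belongs to $(0,\infty)$.

Define
$$\Lambda\stackrel{\rm def}{=}\frac{L_{\dot V}}{v_{\min}},\qquad \kappa\stackrel{\rm def}{=}\frac L\Lambda,\qquad \chi\stackrel{\rm def}{=}\frac{v_{\max}}{v_{\min}},\qquad U\stackrel{\rm def}{=}\frac{L_{\dot V}}{v_{\min}^2},\qquad \rho\stackrel{\rm def}{=}1-\frac1n .$$
Increasing $L$ if necessary, we assume $\kappa\ge1$.

### 2.2 The algorithm

Let $I_0,J_0,I_1,J_1,\dots$ be independent and uniform on $\{1,\dots,n\}$. Let $\tau_{k,i}$ be the last $\ell\le k$ such that $I_\ell=i$, or $0$ if there is none. The memory of FIEM is $\mathsf S_{k,i}\stackrel{\rm def}{=}g_i(\widehat S^{\tau_{k,i}})$, and $\overline{\mathsf S}_k$ is its average over $i$. Given deterministic step sizes $\gamma=(\gamma_0,\dots,\gamma_{N-1})$, with $\gamma_k\ge0$, the update is
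$$\widehat S^{k+1}=\widehat S^k+\gamma_k\Big(g_{J_k}(\widehat S^k)-\widehat S^k+\lambda_k\big(\overline{\mathsf S}_k-\mathsf S_{k,J_k}\big)\Big).\tag{1}$$
Here $\lambda_k=1$, except in Section 3.4. As in FGM, iteration counts exclude the $n$ evaluations that initialize the memory.

Let $K$ have law $p=(p_0,\dots,p_{N-1})$ and be independent of the run. We study
$$\mathsf E(\gamma,p)\stackrel{\rm def}{=}\sup\ \frac{\mathbb E\big[\|h(\widehat S^K)\|^2\big]}{U\Delta}.$$
The supremum is over all dimensions, models with $n$ examples and initial points that satisfy H1 with the given constants. Since $\|\dot V(\widehat S^0)\|^2\le2L_{\dot V}\Delta$, not moving at all gives $\mathsf E\le2$.

## 3 Sharp error rates

### 3.1 General upper and lower bounds

Define the normalized steps and the elapsed time,
$$\eta_k\stackrel{\rm def}{=}\Lambda\gamma_k,\qquad t_k\stackrel{\rm def}{=}\sum_{\ell<k}\eta_\ell ,$$
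and the two discounted sums
$$\mathsf a_k\stackrel{\rm def}{=}\sum_{\ell=0}^k\rho^{k-\ell}\eta_\ell,\qquad \mathsf b_k\stackrel{\rm def}{=}\sum_{j=k}^{N-1}\rho^{j-k}\eta_j^2 .$$
The sum $\mathsf a_k$ measures how outdated past steps have made the memory. The sum $\mathsf b_k$ measures how much of the resulting noise future steps will inject. We call $\gamma$ *stable* if
$$\kappa^2\mathsf b_k\le\frac14\quad\text{and}\quad\kappa^2\mathsf a_k\mathsf b_k\le\frac1{32}\qquad\text{for all }k<N.\tag{2}$$
The law enters through the concentration function of $t_K$,
$$\mathsf C(\gamma,p)\stackrel{\rm def}{=}\max_{t}\ \mathbb P(t\le t_K\le t+1).$$

**Theorem 1.** *Assume H1 and let $\gamma$ be stable. Then*
$$\sum_{k=0}^{N-1}\gamma_k\,\mathbb E\big[\|h(\widehat S^k)\|^2\big]\le\frac2{v_{\min}}\Big(V(\widehat S^0)-\mathbb E\big[V(\widehat S^N)\big]\Big).\tag{3}$$
*Moreover, $\mathsf E(\gamma,p)\le96\,\chi\,\mathsf C(\gamma,p)$ for every law $p$.*

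The lower bounds are stated for the following range of constants.

**H2.** $\Lambda\le1/2$, $L\ge2$ and $n\ge\kappa^2$.

A class with $\Lambda>1/2$ contains the class with $\Lambda=1/2$. If $L\ge2$ and $n\ge4L^2$, it thus inherits our lower bounds, with a different dependence on the constants.

**Theorem 2.** *Assume H2. For every $\gamma\in[0,1]^N$ and every law $p$,*
$$\mathsf E(\gamma,p)\ge2^{-10}\exp\Big(-\frac{18\,N\max_k\gamma_k}{\Lambda n}\Big)\,\mathsf C(\gamma,p).$$

The proofs are in Sections 4.2 and 4.4. For Theorem 1, a Hardy inequality bounds the cumulated noise by the cumulated descent. For Theorem 2, FIEM starts near an unstable fixed point, at a distance chosen so that it escapes when it is most likely to be stopped.

For stable steps with $N\max_k\gamma_k=O(\Lambda n)$, the two theorems determine the error of every law. For example, fix the constants, let $\gamma_k$ be a small constant multiple of $n^{-2/3}$, and let $N\le n^{5/3}$. The worst-case error is then of the order of the largest probability that $K$ falls in $n^{2/3}$ consecutive iterations. For the last iterate it is of order one.

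### 3.2 Uniform and nonincreasing stopping laws

The following step sizes depend neither on $N$ nor on $p$.

**Proposition 3.** *Assume $n\ge\kappa^2$. Set $\nu_k\stackrel{\rm def}{=}\min(k+\kappa^2,n)$ and*
$$\gamma_k^\circ\stackrel{\rm def}{=}\tfrac19\,(\Lambda L^2)^{-1/3}\,\nu_k^{-2/3}.$$
*Then $\gamma^\circ$ is stable, and for every $N$ and every law $p$,*
$$\mathsf E(\gamma^\circ,p)\le18\,\kappa^{2/3}\max_k\nu_k^{2/3}p_k .$$

Under H2, $\gamma^\circ_k\le1$. No other sequence in $[0,1]$ does substantially better for the uniform law.

**Theorem 4.** *Assume H2. Let $p$ be uniform on $\{0,\dots,N-1\}$, and set $m\stackrel{\rm def}{=}\min(N,n)$. Then $\mathsf E(\gamma,p)\ge c\,m^{2/3}/N$ for every $\gamma\in[0,1]^N$. If in addition $m\ge\kappa^3$, then*
$$c\,\frac{(\kappa m)^{2/3}}N\le\inf_{\gamma\in[0,1]^N}\mathsf E(\gamma,p)\le29\,\frac{(\kappa m)^{2/3}}N .$$

**Comparison with FGM.** We have
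$$U\kappa^{2/3}=L^{2/3}L_{\dot V}^{1/3}v_{\min}^{-4/3},$$
which is the combination that FGM obtain for large $n$ after their Proposition 5. Hence, under H2 and for $N\ge n\ge\kappa^3$, such a bound can be improved by at most a universal factor, even with varying step sizes.

For $N<n$ the optimal rate is $N^{-1/3}$. It improves on their Proposition 6 by the factor $(n/N)^{1/3}$. For fixed constants and $\varepsilon\in(0,1)$, uniform stopping thus needs
$$\Theta\big(\min\{n^{2/3}\varepsilon^{-1},\ \varepsilon^{-3}\}\big)$$
iterations to guarantee the error $\varepsilon$. Their complexity is a geometric mean of these two terms,
$$\sqrt n\,\varepsilon^{-3/2}=(n^{2/3}\varepsilon^{-1})^{3/4}(\varepsilon^{-3})^{1/4},$$
so it has the optimal order only when $\varepsilon\asymp n^{-1/3}$.

**Corollary 5.** *Assume H2 and $p_0\ge\dots\ge p_{N-1}$. Set $\Phi(p)\stackrel{\rm def}{=}\max_k\min(k+1,n)^{2/3}p_k$. Then*
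$$c\,\Phi(p)\le\inf_{\gamma\in[0,1]^N}\mathsf E(\gamma,p)\le\mathsf E(\gamma^\circ,p)\le18\,\kappa^2\,\Phi(p).$$

### 3.3 Arbitrary stopping laws

For an integer $Q\ge1$, define the quantiles of $K$ and their gaps,
$$k_r\stackrel{\rm def}{=}\min\{k:\mathbb P(K\le k)\ge r/Q\}\quad(1\le r\le Q),\qquad m_r\stackrel{\rm def}{=}k_{r+1}-k_r\quad(1\le r<Q).$$
With the convention $1/0=\infty$, call $Q$ *admissible* if
$$\kappa^2\,r\sum_{l=r}^{Q-1}\frac1{m_l}\le1\qquad\text{for all }1\le r<Q.\tag{4}$$
The value $Q=1$ is admissible, and no $Q>N$ is. Let $Q^\star(p)$ be the largest admissible integer. It does not depend on $n$.

Using the quantiles of order $Q^\star(p)$, set
$$\gamma_k^\star\stackrel{\rm def}{=}\frac1{4\Lambda m_r}\quad\text{for }k_r\le k<k_{r+1},$$
and $\gamma_k^\star=0$ elsewhere. These steps spend the same time between any two consecutive quantiles. Under H2 they belong to $[0,1]$, because $m_r\ge\kappa^2$.

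**Theorem 6.** *For every $N$ and every law $p$,*
$$\mathsf E(\gamma^\star,p)\le\frac{960\,\chi}{Q^\star(p)} .$$
*Under H2, every $\gamma\in[0,1]^N$ satisfies*
$$\mathsf E(\gamma,p)\ge2^{-12}\exp\Big(-\frac{18N}{\Lambda n}\Big)\,\frac1{Q^\star(p)} .$$

For fixed constants satisfying H2 and $N=O(n)$, the optimal error is therefore of order $1/Q^\star(p)$. We give three consequences in this regime.

*No law improves on the order of the uniform law.* Suppose that $p$ is supported by $w$ consecutive integers and that $Q\ge2$ is admissible. By the Cauchy–Schwarz inequality, (4) with $r=\lfloor Q/2\rfloor$ gives $\kappa^2r(Q-r)^2\le w$. Hence
$$Q^\star(p)\le\max\{1,(12w/\kappa^2)^{1/3}\}.\tag{5}$$
With $w=N$, the error is at least of order $N^{-1/3}$.

*Few candidate stopping times suffice.* If $K$ is uniform on $Q$ points spaced by $\lceil\kappa^2Q^2\rceil$, then $Q$ is admissible. A law with about $N^{1/3}$ atoms thus has the optimal error $N^{-1/3}$. For this law, the bound $n^{2/3}\max_kp_k$ is too large by a factor of order $n^{2/3}$.

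*The positions of the atoms matter.* The law just described has error of order $1/Q$. By (5), the same weights on $Q$ consecutive integers give an error at least of order $Q^{-1/3}$. No function of the unordered weights, such as $\max_kp_k$, can describe the optimal error.

### 3.4 The weight of the control variate

FGM also propose opt-FIEM, in which $\lambda_k$ minimizes the variance of the update (1) with respect to $J_k$. We take $\lambda_k=1$ when the minimizer is not unique.

**Proposition 7.** *All the bounds of Sections 3.1–3.3 hold for opt-FIEM. All the lower bounds also hold for any deterministic sequence $(\lambda_k)$.*

**What is not proved.** For general laws, the lower bound of Theorem 6 deteriorates exponentially with the number of passes $N/n$, and we do not determine the optimal error when $N\gg n$. Theorem 4 and Corollary 5 have no such restriction. Our lower bounds do not cover stopping rules or step sizes that depend on the run, nor step sizes that depend on the realized value of $K$.

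## 4 Proofs

### 4.1 Preliminary results

Set $D_{k,i}\stackrel{\rm def}{=}g_i(\widehat S^k)-\mathsf S_{k,i}$, and let $\overline D_k$ be its average over $i$. With $\lambda_k=1$, equation (1) reads
$$\widehat S^{k+1}=\widehat S^k+\gamma_k\big(h(\widehat S^k)+\xi_k\big),\qquad\xi_k\stackrel{\rm def}{=}D_{k,J_k}-\overline D_k .$$
All these variables take finitely many values. Let $\mathcal G_k$ be generated by the *whole* sequence $(I_\ell)$ and by $J_0,\dots,J_{k-1}$. Then
$$\mathbb E[\xi_k\mid\mathcal G_k]=0,\qquad\mathbb E\big[\|\xi_k\|^2\mid\mathcal G_k\big]\le\frac1n\sum_i\|D_{k,i}\|^2 .\tag{6}$$
We also have
$$\widehat S^k-\widehat S^{\tau_{k,i}}=\sum_{\ell<k}\mathbf 1\{\tau_{k,i}\le\ell\}\,\big(\widehat S^{\ell+1}-\widehat S^\ell\big).\tag{7}$$
The event $\{\tau_{k,i}\le\ell\}$ means that none of $I_{\ell+1},\dots,I_k$ equals $i$. It has probability $\rho^{k-\ell}$, belongs to $\mathcal G_0$, and is independent of $(\widehat S^\ell,\xi_\ell)$.

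We include a proof of the discrete Hardy–Muckenhoupt inequality for completeness.

**Lemma 8.** *Let $\alpha,\beta,f$ be finite nonnegative sequences. Set $A_k=\sum_{\ell\le k}\alpha_\ell$, $A'_k=\sum_{j\ge k}\beta_j$ and $M=\max_kA_kA'_k$. Then*
$$\sum_k\beta_k\Big(\sum_{\ell\le k}\alpha_\ell f_\ell\Big)^2\le4M\sum_\ell\alpha_\ell f_\ell^2 .$$

*Proof.* Omit the terms with zero weight. Comparison with an integral gives
$$\sum_{\ell\le k}\frac{\alpha_\ell}{\sqrt{A_\ell}}\le2\sqrt{A_k},\qquad\sum_{k\ge\ell}\frac{\beta_k}{\sqrt{A'_k}}\le2\sqrt{A'_\ell}.$$
By the Cauchy–Schwarz inequality and $A_k\le M/A'_k$, the left-hand side of the claim is at most
$$2\sum_\ell\alpha_\ell f_\ell^2\sqrt{A_\ell}\sum_{k\ge\ell}\beta_k\sqrt{A_k}\le4\sqrt M\sum_\ell\alpha_\ell f_\ell^2\sqrt{A_\ell A'_\ell}\le4M\sum_\ell\alpha_\ell f_\ell^2.\qquad\square$$

The *duration* of a set $\mathcal B$ of consecutive indices is $\sum_{k\in\mathcal B}\eta_k$, and $|\mathcal B|$ is its cardinality.

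### 4.2 Proof of Theorem 1

Set $e_k^2=\mathbb E\|h(\widehat S^k)\|^2$ and $\sigma_k^2=\mathbb E\|\xi_k\|^2$. Define
$$\mathcal D=\sum_{k<N}\eta_ke_k^2,\qquad\mathcal N=\sum_{k<N}\eta_k^2\sigma_k^2 .$$

**Step 1: the cumulated noise.** Split (7) into its drift terms and its noise terms. We bound the former by Minkowski's inequality. The latter are orthogonal, by (6) and because the indicators are $\mathcal G_0$-measurable. Using the independence noted after (7), then (6) and H1-2, we obtain
$$\sigma_k^2\le2\kappa^2\Big(\sum_{\ell<k}\rho^{(k-\ell)/2}\eta_\ell e_\ell\Big)^2+2\kappa^2\sum_{\ell<k}\rho^{k-\ell}\eta_\ell^2\sigma_\ell^2 .$$
Multiply by $\eta_k^2$ and sum over $k$. Apply Lemma 8 with $\alpha_\ell=\rho^{-\ell}\eta_\ell$, $\beta_k=\rho^k\eta_k^2$ and $f_\ell=\rho^{\ell/2}e_\ell$, for which $A_kA'_k=\mathsf a_k\mathsf b_k$. By (2),
$$\mathcal N\le8\kappa^2\max_k(\mathsf a_k\mathsf b_k)\,\mathcal D+2\kappa^2(\max_k\mathsf b_k)\,\mathcal N\le\tfrac14\mathcal D+\tfrac12\mathcal N .$$
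Hence $\mathcal N\le\mathcal D/2$.

**Step 2: descent.** Set $d_k=v_{\min}^{-1}\,\mathbb E\langle h(\widehat S^k),B(\widehat S^k)h(\widehat S^k)\rangle$, so that $d_k\ge e_k^2$. By H1-1, H1-3 and (6),
$$U\,\mathbb E\big[V(\widehat S^k)-V(\widehat S^{k+1})\big]\ge\eta_kd_k-\tfrac12\eta_k^2(e_k^2+\sigma_k^2).$$
Since $\eta_k^2\le\mathsf b_k\le1/4$, the subtracted terms sum to at most $\mathcal D/4+\mathcal N/2\le\mathcal D/2$. Therefore
$$2\mathcal N\le\mathcal D\le\sum_k\eta_kd_k\le2U\big(V(\widehat S^0)-\mathbb EV(\widehat S^N)\big)\le2U\Delta .\tag{8}$$
This proves (3).

**Step 3: an arbitrary law.** Set $G_k=v_{\min}^{-2}\,\mathbb E\|\dot V(\widehat S^k)\|^2$. Then $e_k^2\le G_k\le\chi d_k$ and $G_0\le2U\Delta$.

If $t_N\ge1$, partition $\{0,\dots,N-1\}$ into blocks of consecutive indices with durations in $[1,3]$. This is possible because $\eta_k\le1/2$. If $t_N<1$, use a single block. The map $\dot V/v_{\min}$ is $\Lambda$-Lipschitz, so for $k,\ell$ in a block $\mathcal B$,
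$$G_k\le2G_\ell+2\Lambda^2\,\mathbb E\|\widehat S^k-\widehat S^\ell\|^2\le2G_\ell+12\sum_{j\in\mathcal B}\eta_je_j^2+4\sum_{j\in\mathcal B}\eta_j^2\sigma_j^2 .$$
When $t_N\ge1$, choose $\ell$ minimizing $G_\ell$ on $\mathcal B$, so that $G_\ell\le\chi\sum_{j\in\mathcal B}\eta_jd_j$. Otherwise choose $\ell=0$. In both cases (8) gives
$$\sum_{\mathcal B}\max_{k\in\mathcal B}G_k\le(4\chi+24+4)\,U\Delta\le32\chi\,U\Delta .$$
Each block satisfies $\mathbb P(K\in\mathcal B)\le3\,\mathsf C(\gamma,p)$, which concludes the proof. $\square$

### 4.3 Proof of Proposition 3

Here $\eta_k=\frac19\kappa^{-2/3}\nu_k^{-2/3}$. Separating the indices at which $\nu$ equals $n$ from the others, and using $\sum_{j\ge0}\rho^j=n$, we get
$$\sum_{\ell\le k}\rho^{k-\ell}\nu_\ell^{-2/3}\le4\nu_k^{1/3},\qquad\sum_{j\ge k}\rho^{j-k}\nu_j^{-4/3}\le4(k+\kappa^2)^{-1/3}+n^{-1/3}\le5\nu_k^{-1/3}.$$
Thus $\kappa^2\mathsf a_k\mathsf b_k\le20/729<1/32$. Since $\nu_k\ge\kappa^2$, we also have $\kappa^2\mathsf b_k\le5/81$. The sequence is stable, and (8) gives $\mathsf E(\gamma^\circ,p)\le2\max_kp_k/\eta_k$. $\square$

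### 4.4 Proof of Theorem 2

**A family of models.** All our examples have the following form, with $v=v_{\min}$. The parameter space is $\mathbb R^q$, and
$$\phi(\theta)=\theta,\qquad\mathsf R(\theta)=\frac{\|\theta\|^2}{2v},\qquad s_i(z)=z .$$
If $\psi_i$ is the logarithm of the Laplace transform of $\mu_i$, then
$$\mathsf T(s)=vs,\qquad g_i(s)=\dot\psi_i(vs),\qquad V(s)=\frac v2\|s\|^2-\frac1n\sum_i\psi_i(vs),\qquad\dot V=-vh .\tag{9}$$
In particular H1-1 holds with $B=v\,\mathrm I$.

**The example.** Take $q=1$ and $a=\sqrt{2\Lambda/v}$. Let every $\mu_i$ be the balanced mixture of two Gaussian laws with means $\pm a$ and variance $(1-\Lambda)/v$. Then
$$g_i(s)=(1-\Lambda)s+a\tanh(avs).$$
In the variable $x=avs$, the algorithm is FIEM for the map $g(x)=x+\Lambda\varphi(x)$, where $\varphi(x)=2\tanh x-x$. Moreover,
$$|h(s)|^2=\tfrac12U\varphi(x)^2,\qquad V(s)=\tfrac14x^2-\log\cosh x\ge-1 .$$
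We have $|\varphi'|\le1$ and $|\varphi(x)-x|\le x^2$. Hence H1 holds with $L_i=3/2$. Since $V$ decreases from $0$ on $0\le x\le1/4$, we have $0<\Delta\le1$ whenever $0<x_0\le1/4$.

Set $u_k=x_0\prod_{\ell<k}(1+\eta_\ell)$ and $\bar\gamma=\max_k\gamma_k$. In the rest of this proof, $\xi_k$ is the noise in the variable $x$.

**Step 1: second moments.** The examples are identical, so the conditional variance of $\xi_k$ is the empirical variance of the memory. Each $\ell\ge1$ equals $\tau_{k,i}$ for at most one $i$. Centering at $g(x_0)$ gives
$$\mathbb E[\xi_k^2\mid\mathcal G_k]\le\frac1n\sum_{\ell=1}^k\big(g(x_\ell)-g(x_0)\big)^2\le\frac9{4n}\sum_{\ell=1}^k(x_\ell-x_0)^2 .$$
Let $H_k=\max_{\ell\le k}\mathbb E[x_\ell^2]/u_\ell^2$, so that $H_0=1$. For $\ell\le k$ we have $\mathbb E(x_\ell-x_0)^2\le4H_ku_\ell^2$. Since $|x+\eta_k\varphi(x)|\le(1+\eta_k)|x|$, it follows that
$$H_{k+1}\le H_k\Big(1+\frac9n\sum_{\ell=1}^k\frac{\gamma_k^2u_\ell^2}{u_{k+1}^2}\Big).$$
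For each $\ell$, the identity $\eta_k/u_{k+1}=1/u_k-1/u_{k+1}$ yields
$$\sum_{k\ge\ell}\frac{\gamma_k^2u_\ell^2}{u_{k+1}^2}\le\frac{\bar\gamma}\Lambda\,u_\ell\sum_{k\ge\ell}\frac{\eta_k}{u_{k+1}}\le\frac{\bar\gamma}\Lambda .$$
Therefore $\mathbb E[x_k^2]\le Hu_k^2$ for all $k\le N$, where $H=\exp(9N\bar\gamma/(\Lambda n))$ does not depend on $x_0$.

**Step 2: first moments.** From $\varphi(x)\ge x-x^2$,
$$\frac{\mathbb E[x_{k+1}]}{u_{k+1}}\ge\frac{\mathbb E[x_k]}{u_k}-H\eta_ku_k=\frac{\mathbb E[x_k]}{u_k}-H(u_{k+1}-u_k).$$
Thus $\mathbb E[x_k]\ge u_k(1-Hu_k)$, and $\mathbb E[\varphi(x_k)]\ge u_k(1-2Hu_k)$.

**Step 3: the initial point.** Let $[t,t+1]$ attain the maximum in $\mathsf C(\gamma,p)$. Set $W=\{k<N:t_k\in[t,t+1]\}$. Choose $x_0$ so that $u_{\max W}=1/(4H)$, which implies $0<x_0\le1/4$.

For $k\in W$ we have $1/(4eH)\le u_k\le1/(4H)$. Step 2 and Jensen's inequality give
$$\frac{\mathbb E|h(\widehat S^k)|^2}{U\Delta}\ge\frac12\Big(\frac{u_k}2\Big)^2\ge\frac1{128e^2H^2}\ge\frac{2^{-10}}{H^2}.$$
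Multiply by $p_k$ and sum over $W$. $\square$

### 4.5 A Gaussian model in the plane

In the next example, a slow motion along the first axis creates noise along the second.

**Lemma 9.** *Assume H2, and let $\gamma\in[0,1]^N$ and $T\ge1$. Define*
$$\bar x_k=\prod_{\ell<k}\Big(1-\frac{\eta_\ell}T\Big),\qquad\delta_j=\sum_{\ell<j}\rho^{j-\ell}(\bar x_\ell-\bar x_{\ell+1}),\qquad Y_k=\sum_{j<k}16^{-(t_k-t_{j+1})}\eta_j^2\delta_j^2 .$$
*Then $4^{-t_k/T}\le\bar x_k\le e^{-t_k/T}$, and for every law $p$,*
$$\mathsf E(\gamma,p)\ge\sum_kp_k\Big(\frac2T\,\bar x_k^2+\frac{\kappa^2T}8\,Y_k\Big).$$

*Proof.* We have $\eta_k\le1/2$, and $4^{-u}\le1-u\le e^{-u}$ on $[0,1/2]$. This proves the first claim.

Set $n_0=\lceil n/L^2\rceil$ and $\omega=n/(2n_0)$. Under H2, $4\le L^2\le n$. Hence $2n_0\le n$ and $L^2/4\le\omega\le L^2/2$. Let $\epsilon_i=1$ for $n_0$ indices, $\epsilon_i=-1$ for $n_0$ other indices, and $\epsilon_i=0$ for the rest. The matrices
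$$\Sigma_i=\begin{pmatrix}\frac12-\frac\Lambda T&0\\0&\frac12-\Lambda\end{pmatrix}+\frac\omega2\begin{pmatrix}|\epsilon_i|&\epsilon_i\\\epsilon_i&|\epsilon_i|\end{pmatrix}$$
are positive semidefinite. In (9), let $\mu_i$ be centered Gaussian with covariance $\Sigma_i/v$. For $s=(x,y)$,
$$g_i(s)=\Sigma_is,\qquad h(s)=-\Lambda\,(x/T,\ y),\qquad V(s)=\frac{v\Lambda}2\Big(\frac{x^2}T+y^2\Big).$$
We may take $L_i=\omega+1/2$ when $\epsilon_i\ne0$, and $L_i=1$ otherwise. Then $n^{-1}\sum_iL_i^2\le\omega+2\le L^2$. With $\widehat S^0=(1,0)$, H1 holds and
$$\frac{\mathbb E\|h(\widehat S^k)\|^2}{U\Delta}=\frac2T\,\mathbb E[x_k^2]+2T\,\mathbb E[y_k^2].\tag{10}$$

Since $h$ is linear, $\mathbb E[\widehat S^k]=(\bar x_k,0)$. In particular $\mathbb E[x_k^2]\ge\bar x_k^2$. By (7) and independence, $\mathbb E[\widehat S^k-\widehat S^{\tau_{k,i}}]=(-\delta_k,0)$. The second coordinate of $D_{k,i}-\overline D_k$ therefore has mean $-\omega\epsilon_i\delta_k/2$. By Jensen's inequality, the second coordinate of $\xi_k$ has second moment at least
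$$\frac1n\sum_i\frac{\omega^2\epsilon_i^2\delta_k^2}4=\frac{\omega\delta_k^2}4\ge\frac{L^2\delta_k^2}{16}.$$
Using (6), we obtain
$$\mathbb E[y_{k+1}^2]\ge(1-\eta_k)^2\,\mathbb E[y_k^2]+\frac{\kappa^2}{16}\,\eta_k^2\delta_k^2 .$$
Since $(1-\eta_k)^2\ge16^{-\eta_k}$, induction gives $\mathbb E[y_k^2]\ge\kappa^2Y_k/16$. Substituting in (10) concludes the proof. $\square$

### 4.6 Proof of Theorem 4 and Corollary 5

If $m\ge\kappa^3$, then $\nu_k\le2m$ for $k<N$. The upper bound of Theorem 4 follows from Proposition 3.

Fix $\gamma\in[0,1]^N$ and write $\mathsf E=\mathsf E(\gamma,p)$. We will show that
$$\mathsf E\ge c\,\frac mN\,\min\Big\{\frac{\kappa^{2/3}}{m^{1/3}},\ \frac1{\log(2m)}\Big\}.\tag{11}$$
This implies both lower bounds. Indeed, $\kappa\ge1$ and $1/\log(2m)\ge c\,m^{-1/9}$, while $\kappa^{2/3}m^{-1/3}\le m^{-1/9}$ when $m\ge\kappa^3$.

**Step 1: short runs.** Apply Lemma 9 with $T=\max(1,t_{N-1})$. Then $\bar x_k\ge1/4$ for $k<N$, and so
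$$\mathsf E\ge\frac1{8T}.\tag{12}$$
Let $P=\lceil N/n\rceil$, which is at most $2N/m$. If $T\le32P\log(2m)$, then (12) gives (11). From now on, assume $T>32P\log(2m)$. In particular $T=t_{N-1}$.

**Step 2: the noise in one window.** Cut $\{0,\dots,N-2\}$ into at most $P$ windows, each of at most $m$ consecutive indices. Call a window *long* if its duration $T'$ is at least $T/(2P)$. The long windows have total duration at least $T/2$.

Consider a long window, and set $r=\lfloor T'/4\rfloor$. Since $T'>16\log(2m)>11$,
$$r\ge T'/8\ge\log(2m),\qquad2r+1\le\tfrac23(T'-1).$$
A greedy subdivision of the window thus provides successive blocks $\mathcal B_1,\dots,\mathcal B_{2r+1}$ with durations in $[1,3/2]$.

Let $r<l\le2r$ and $j\in\mathcal B_l$. The first $r$ blocks precede $j$. We have $\rho^n\ge1/4$ and $\bar x_\ell-\bar x_{\ell+1}\ge\eta_\ell/(4T)$, so $\delta_j\ge r/(16T)$. Moreover $\sum_{j\in\mathcal B_l}\eta_j^2\ge1/|\mathcal B_l|$, and $t_k-t_{j+1}\le3$ for $k\in\mathcal B_{l+1}$. Hence
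$$\sum_{k\in\mathcal B_{l+1}}Y_k\ge c\,\frac{r^2}{T^2}\,\frac{|\mathcal B_{l+1}|}{|\mathcal B_l|}.$$
The inequality of arithmetic and geometric means gives
$$\sum_{l=r+1}^{2r}\frac{|\mathcal B_{l+1}|}{|\mathcal B_l|}\ge r\Big(\frac{|\mathcal B_{2r+1}|}{|\mathcal B_{r+1}|}\Big)^{1/r}\ge r\,m^{-1/r}\ge\frac re .$$
The window therefore contributes at least $c\,T'^3/T^2\ge c\,T'/P^2$ to $\sum_kY_k$.

**Step 3: conclusion.** Summing over the long windows gives $\sum_kY_k\ge c\,T/P^2$. By Lemma 9,
$$\mathsf E\ge c\,\frac{\kappa^2T^2}{NP^2}.$$
Multiplying by the square of (12) yields $\mathsf E^3\ge c\,\kappa^2m^2/N^3$. This proves (11), and Theorem 4.

**Proof of Corollary 5.** For each $k$, a nonincreasing law $p$ dominates $(k+1)p_k$ times the uniform law on $\{0,\dots,k\}$. Theorem 4 with horizon $k+1$ gives $\mathsf E(\gamma,p)\ge c\min(k+1,n)^{2/3}p_k$. The upper bound follows from Proposition 3 and $\nu_k\le\kappa^2\min(k+1,n)$. $\square$

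### 4.7 Proof of Theorem 6

**Upper bound.** Write $Q=Q^\star(p)$. If $Q=1$, then $\gamma^\star=0$ and $\mathsf E\le2$. Assume $Q\ge2$. For $k_r\le k<k_{r+1}$,
$$\mathsf a_k\le\frac r4,\qquad\mathsf b_k\le\frac1{16}\sum_{l=r}^{Q-1}\frac1{m_l}\le\frac1{16\kappa^2r}.$$
For $k<k_1$ we have $\mathsf a_k=0$ and $\mathsf b_k\le\mathsf b_{k_1}$. For $k\ge k_Q$ we have $\mathsf b_k=0$. Thus $\gamma^\star$ is stable.

Put $k_0=-1$. By (4) the quantiles are distinct, so $\mathbb P(K\le k_r)<(r+1)/Q$. Hence $\mathbb P(k_{r-1}<K\le k_r)\le2/Q$ for $1\le r\le Q$. On this event, $t_K\in\big(\frac{r-2}4,\frac{r-1}4\big]$. A closed interval of length one meets at most five such intervals, and $K\le k_Q$ almost surely. Therefore $\mathsf C(\gamma^\star,p)\le10/Q$, and Theorem 1 gives the claim.

**Lower bound.** Fix $\gamma\in[0,1]^N$ with $\mathsf E(\gamma,p)<\infty$, and set
$$\vartheta=\exp\Big(-\frac{18N}{\Lambda n}\Big),\qquad\varepsilon=\frac{2^{10}\,\mathsf E(\gamma,p)}\vartheta,\qquad Q=\Big\lfloor\frac1{2\varepsilon}\Big\rfloor .$$
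Theorem 2 states that $0<\mathsf C(\gamma,p)\le\varepsilon$. It suffices to prove that $Q$ is admissible whenever $Q\ge2$. Indeed, we then have $Q^\star(p)\ge\max(1,Q)\ge1/(4\varepsilon)$, which is the claim. Assume $Q\ge2$, and let $k_r$ and $m_r$ refer to this value of $Q$.

*Step 1: time must elapse between quantiles.* Covering $[0,t_{k_r}]$ by unit intervals gives $r/Q\le(t_{k_r}+1)\varepsilon$. Hence
$$t_{k_r}\ge2r-1\ge r .\tag{13}$$
For $l<Q$, the set $\{k_l,\dots,k_{l+1}\}$ has probability at least $1/Q$. Its elements with $t_k\le t_{k_l}+1$ have total probability at most $\varepsilon\le1/(2Q)$. The disjoint sets
$$W_l=\{k:\ k_l<k\le k_{l+1},\ t_k>t_{k_l}+1\}$$
thus satisfy $\mathbb P(K\in W_l)\ge1/(2Q)$. In particular $m_l\ge1$.

*Step 2: this time injects noise.* Fix $1\le r<Q$ and apply Lemma 9 with $T=r$. For $j\ge k_r$, (13) gives $\bar x_j\le1/e$. Therefore
$$\delta_j\ge\rho^N(1-\bar x_j)\ge\rho^N/2 .$$
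Since $\rho^{2N}\ge16^{-N/n}\ge\vartheta$, we have $\delta_j^2\ge\vartheta/4$.

Let $l\ge r$ and $k\in W_l$. Let $j_0$ be the largest index such that $t_k-t_{j_0}\ge1$. Then $k_l\le j_0<k$. There are at most $m_l$ indices $j$ with $j_0\le j<k$. They satisfy $t_k-t_{j+1}<1$, and their steps $\eta_j$ sum to at least one. By the Cauchy–Schwarz inequality,
$$Y_k\ge\frac\vartheta{64}\sum_{j=j_0}^{k-1}\eta_j^2\ge\frac\vartheta{64\,m_l}.$$

*Step 3: conclusion.* Summing over $W_r,\dots,W_{Q-1}$ in Lemma 9 gives
$$\mathsf E(\gamma,p)\ge\frac{\kappa^2r}8\cdot\frac1{2Q}\cdot\frac\vartheta{64}\sum_{l=r}^{Q-1}\frac1{m_l}.$$
Equivalently, $\kappa^2r\sum_{l=r}^{Q-1}m_l^{-1}\le Q\varepsilon$. Since $Q\varepsilon\le1/2$, condition (4) holds. $\square$

### 4.8 Proof of Proposition 7

With a general weight, the noise is $\xi_k-(\lambda_k-1)(\mathsf S_{k,J_k}-\overline{\mathsf S}_k)$. For opt-FIEM,
$$\lambda_k-1=\frac{\sum_i\langle D_{k,i},\mathsf S_{k,i}-\overline{\mathsf S}_k\rangle}{\sum_i\|\mathsf S_{k,i}-\overline{\mathsf S}_k\|^2}\tag{14}$$
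whenever the denominator is positive. This weight depends only on $I_0,\dots,I_k$ and $J_0,\dots,J_{k-1}$, and it does not increase the conditional variance. The new noise thus satisfies (6) and the independence property stated after (7). The upper bounds use nothing else about the noise.

For the lower bounds, take one of the models of Sections 4.4 and 4.5. Choose reals $\zeta_i$ with $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=n$. Append to $\mu_i$ an independent Gaussian coordinate with mean $M\zeta_i$ and variance $(1-\Lambda)/v$. The new coordinate of $g_i$ is $w\mapsto(1-\Lambda)w+M\zeta_i$, and that of $h$ is $-\Lambda w$. Start from $w_0=0$. The constants in H1 and the value of $\Delta$ are unchanged, since we chose $L_i\ge1$. We now let $M\to\infty$, with everything else fixed.

Consider opt-FIEM, along any of the finitely many sequences of draws. Suppose that, up to time $k$, the new coordinate is $O(1/M)$ and the old ones converge to those of FIEM. The numerator in (14) is then $O(1)$, and the denominator is equivalent to $nM^2$. Hence $\lambda_k-1=O(M^{-2})$, and the same two properties hold at time $k+1$. By induction, the error of opt-FIEM converges to that of FIEM on the original model.

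For deterministic weights, let $j$ be the first index with $\gamma_j(\lambda_j-1)\ne0$. If there is none, or if $\mathbb P(K>j)=0$, the output is that of FIEM. Otherwise,
$$\mathbb E[w_{j+1}^2]=\gamma_j^2(\lambda_j-1)^2M^2,\qquad\mathbb E[w_{k+1}^2]\ge(1-\eta_k)^2\,\mathbb E[w_k^2]\ge\tfrac14\,\mathbb E[w_k^2].$$
The worst-case error is then infinite. $\square$
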